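# Sinkhorn versus Sparse Newton on Random Optimal Transport: Sharp Iteration Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

In experiments on optimal transport (OT), the Sinkhorn algorithm slows down abruptly as the regularization $\eta$ decreases, and sparse Newton methods overtake it. We prove both effects on the standard benchmark of $n\times n$ independent uniform costs, and we find the exact exponents for Sinkhorn. Put $t=n\eta$. For fixed $t>0$, Sinkhorn needs
$$n^{\min\{a/(1+2t),\,1/(2t)\}+o(1)}$$
steps to reach Kullback–Leibler error $n^{-a}$. For every $\eta=O(1/n)$, the spectral gap that governs its asymptotic rate is $\exp(-(1+o(1))\log n/(2n\eta))$. In contrast, for fixed $t$, a safeguarded Newton method that keeps at most $n$ entries of the coupling block of the Hessian reaches error $\varepsilon$ in $n^{o(1)}\log(1/\varepsilon)$ steps. Its steps have the same order of cost as Sinkhorn steps. The speed-up is therefore a power of $n$, and the power is unbounded as $t\downarrow0$.

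## 1 Introduction

Entropic regularization and the Sinkhorn algorithm [2] are the usual route to large-scale OT. Recent solvers replace most Sinkhorn steps by Newton steps with a sparsified Hessian. One example is PINS, by Wu, Liang and Yang [1], which does so inside an entropic proximal loop. A common test for these solvers is the problem
$$\min_{X\ge0}\ \langle C,X\rangle+\eta\sum_{i,j}X_{ij}\log X_{ij}\quad\text{s.t.}\quad X\mathbf 1=X^\top\mathbf 1=\tfrac1n\mathbf 1,\tag{1}$$
where the $C_{ij}$ are independent and uniform on $[0,1]$. Existing theory does not explain two of the observations made in [1] on this problem.

(i) *An abrupt slowdown.* At $n=400$, dividing $\eta$ by ten takes Sinkhorn from about 100 iterations to more than 50,000.

(ii) *A growing advantage of sparse Newton.* The measured speed-up over Sinkhorn increases with $n$, although only $O(n)$ Hessian entries are kept.

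This leads to the question:

*How many iterations do the two methods need on a typical instance?*

The answer is controlled by $t=n\eta$.

**Sinkhorn.** For fixed $t$, the error after $k$ steps is $k^{-1-2t}n^{o(1)}$ until $k$ reaches $n^{1/(2t)}$, and it then decays geometrically (Theorem 4.2). The upper and lower bounds both hold for the usual zero initialization. We also determine the exponent of the asymptotic rate for all $\eta=O(1/n)$, however small (Theorem 4.3).

**Sparse Newton.** For fixed $t$, at most one entry per row and column suffices for global convergence in $n^{o(1)}\log(1/\varepsilon)$ steps (Theorem 4.4).

**Structure.** The optimal entropic plan contains row–column pairs that exchange almost no mass with the rest. We count these pairs and prove that they are the only cause of polynomial ill-conditioning (Theorem 4.1). Sinkhorn moves such a pair very slowly. A Newton model that retains the one entry joining the pair moves it freely.

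## 2 Related Works

**Rates for Sinkhorn.** Worst-case analyses give sublinear rates with constants polynomial in $1/\eta$ [3, 4], or a linear rate $1-e^{-O(1/\eta)}$ [5]. Knight [6] expressed the asymptotic rate through the second singular value of the scaled matrix. Fast convergence is known under a spectral condition satisfied by dense random matrices [7], for dense matrices [8], and for regular continuous marginals [9]. When $\eta=O(1/n)$, the kernel $e^{-C/\eta}$ is effectively sparse and very irregular, and these results do not apply. Wang [10] describes the limit of the Sinkhorn dynamics as $\eta\to0$. We know of no earlier matching upper and lower bounds for (1) in our regime.

**Newton methods.** Sparse Newton solvers for OT appear in [11, 12, 1, 13]. The sparsification theorems of [11, 1] compare the Hessian entrywise with a sparse matrix. The one in [1] assumes $\eta\le\Delta/(1+2\log n)$, where $\Delta$ is the cost gap between the two best vertices. Since $\Delta\le2/n$ here, it does not cover any fixed $t$. Our Newton step uses the box constraint of [14, 15]. Those papers obtain fast worst-case matrix scaling from the full Hessian and Laplacian-type solvers. The new point here is that $2\times2$ blocks suffice.

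**Random assignment.** Much is known about the optimal cost [16, 17], and [18] studies the free energy. These works do not analyze Sinkhorn. Weed [19] pointed to the difficulty of understanding the entropic trajectory even for independent costs. We borrow three general ideas: expansion of the graph of cheapest edges [20], slow relaxation caused by traps among random conductances [21], and weak Poincaré inequalities [22]. Our conductances are dependent, because they solve a global nonlinear problem. Lemma B.2 handles this dependence.

## 3 Methodology

### 3.1 The Sinkhorn Algorithm

Let $I$ be the rows, $J$ the columns, and $V=I\sqcup J$. An entry is an edge $e=ij$. For $f\in\mathbb R^V$, write $\nabla_ef=f_i-f_j$ and $\operatorname{osc}f=\max f-\min f$. Put $c_e=C_e/\eta$, so that $tc_e$ is uniform on $[0,n]$. After an affine change of variables, the dual of (1) is the minimization of
$$F(z)=\sum_ex_e(z)-\sum_{i\in I}z_i+\sum_{j\in J}z_j,\qquad x_e(z)=\exp(\nabla_ez-c_e).$$
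The function $F$ is invariant under adding a constant to $z$. Let $z^*$ be the minimizer whose $n$-th smallest coordinate is $0$. The matrix $w=x(z^*)$ is doubly stochastic, and $w/n$ solves (1). With $h=z-z^*$ and $\psi(u)=e^u-1-u$,
$$G(z):=F(z)-F(z^*)=\sum_ew_e\psi(\nabla_eh).$$
Define $\mathcal E(f)=\sum_ew_e(\nabla_ef)^2$. We will use
$$\psi(u)\ge\frac{u^2}{2+|u|},\qquad\text{and hence}\qquad\mathcal E(h)\le(2+\operatorname{osc}h)\,G(z).\tag{2}$$

> **Algorithm 1 (Sinkhorn).** Start from $z^0=0$.
>
> 1. At odd steps, set $z_i\leftarrow-\log\sum_je^{-z_j-c_{ij}}$ for all rows.
> 2. At even steps, set $z_j\leftarrow\log\sum_ie^{z_i-c_{ij}}$ for all columns.

Let $z^s$ be the iterate after $s$ steps and put $g_s=G(z^s)/n$. For $s\ge1$, this is the Kullback–Leibler divergence $\mathrm{KL}(w/n\,\|\,x(z^s)/n)$. It is nonincreasing in $s$. Put $N(\varepsilon)=\min\{s:g_s\le\varepsilon\}$.

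### 3.2 Sparse Newton

Call an entry of $x=x(z)$ *dominant* if it exceeds half of its row sum and half of its column sum. The dominant entries form a matching. Keep any set of entries that contains them, and delete the others from the off-diagonal blocks of the Hessian. As in [1], the diagonal is unchanged. The resulting quadratic form is
$$Q_z(p)=\sum_{ij\text{ kept}}x_{ij}(p_i-p_j)^2+\sum_{ij\text{ dropped}}x_{ij}(p_i^2+p_j^2).$$

> **Algorithm 2 (safeguarded sparse Newton).** Start from any $z$ with $\operatorname{osc}z\le\log^2n$, for example $z=0$. Repeat:
>
> 1. Minimize $\langle\nabla F(z),p\rangle+2Q_z(p)$ subject to $\|p\|_\infty\le\frac12$ and $\operatorname{osc}(z+p)\le\log^2n$.
> 2. Set $z\leftarrow z+p$.

**Cost of a step.** Suppose only dominant entries are kept. Write the last constraint as $\sigma\le z+p\le\sigma+\log^2n$ for a scalar $\sigma$. For fixed $\sigma$, the subproblem splits into problems with one or two variables. Each has a value that is piecewise quadratic in $\sigma$ with $O(1)$ pieces. Sorting the breakpoints solves the subproblem in $O(n\log n)$ operations. A step of either algorithm thus costs $O(n^2)$ operations.

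## 4 Theoretical Guarantee

**Notation.** Put $L=\log n$. "Whp" means with probability tending to one, and $o(\cdot)$ terms for random quantities are in probability. We say that $t$ is *fixed* if $t=n\eta$ converges to a positive finite limit. In that case, strict inequalities involving $t$ refer to the limit. The letter $K$ denotes constants independent of $n$. The *leak* of a vertex is
$$m_v=1-\max_{e\ni v}w_e.$$

### 4.1 Structure of the entropic plan

**Theorem 4.1.** *Let $t$ be fixed. There is a constant $K$ such that, for every $\gamma>0$, the following hold whp.*

*(a) $\|z^*\|_\infty\le KL$, $\ \|z^*\|_1\le Kn$, and $G(0)\le Kn$.*

*(b) $\#\{v:m_v\le y\}\le n^{1+\gamma}y^{2t}$ for all $y>0$. In particular, $\min_vm_v\ge n^{-(1+\gamma)/(2t)}$.*

*(c) For every $f\in\mathbb R^V$ there is $\mu\in[\min f,\max f]$ with*
$$\sum_vm_v(f_v-\mu)^2\le n^\gamma\,\mathcal E(f).$$

*Proof sketch.* Most vertices lie in an expander on which $z^*$ is bounded. Changing the costs in a few rows and columns spoils this at only boundedly many vertices. The costs of joining given vertices to the expander therefore have essentially independent exponential tails of rate $t$. A leak below $y$ forces two such costs to sum to about $2\log(1/y)$, which gives (b). For (c), we join every vertex to the expander by a path of bounded length. The full proof is in Appendix B. ∎

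### 4.2 The iteration count of Sinkhorn

**Theorem 4.2.** *Let $t$ be fixed. For every $\alpha\in(0,1/(2t))$,*
$$g_{\lceil n^\alpha\rceil}=n^{-(1+2t)\alpha+o(1)}.$$
*Moreover, $N(\varepsilon)\le n^{1/(2t)+o(1)}\log(1/\varepsilon)$ simultaneously for all $\varepsilon\le1/2$. Consequently, for every $a>0$,*
$$N(n^{-a})=n^{\min\{a/(1+2t),\,1/(2t)\}+o(1)}.$$

*Proof sketch.* Theorem 4.1 shows that a step removes a fraction $g_s^{1/(1+2t)}n^{-o(1)}$ of the error. Conversely, about $nk^{-2t}$ pairs are so isolated that they barely move in $k$ steps. Each contributes about $1/k$ to $G$. The full proof is in Appendices C and D. ∎

For $s\ge1$, the $\ell_1$ marginal error of $x(z^s)/n$ lies between $g_s/(KL)$ and $\sqrt{2g_s}$, by convexity and Pinsker's inequality. Stopping at marginal tolerance $n^{-a}$ therefore also takes $n^{1/(2t)+o(1)}$ steps whenever $a\ge1+1/(2t)$.

### 4.3 The asymptotic rate at every small regularization

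The linearized Sinkhorn iteration contracts by $\sigma_2(w)$ per step, where $\sigma_2$ is the second singular value [6]. Put
$$\lambda=1-\sigma_2(w)=\min\Big\{\mathcal E(f):\ \sum_vf_v=0,\ \|f\|_2=1\Big\}.$$

**Theorem 4.3.** *For every sequence $0<\eta=O(1/n)$,*
$$\log\frac1\lambda=(1+o(1))\,\frac{\log n}{2n\eta}.$$

*Proof sketch.* The indicator of a very isolated pair gives the upper bound on $\lambda$. The lower bound follows from Theorem 4.1 when $t$ is fixed, and from a connectivity argument when $t\to0$. The full proof is in Appendix E. ∎

Exponential dependence on $1/\eta$ thus occurs on typical inputs. The theorem also applies inside the proximal loop of [1]. From a constant initial plan, the $k$-th subproblem ($k\ge1$) has cost $kC$ up to row and column shifts, even if the earlier scalings were inexact. Its solution is that of (1) with parameter $\eta/k$. Its Sinkhorn gap is therefore $n^{-(1+o(1))k/(2t)}$, although $\eta$ never changes.

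### 4.4 Global convergence of sparse Newton

**Theorem 4.4.** *Let $t$ be fixed and $\gamma>0$. Whp, every step of Algorithm 2 satisfies*
$$G(z+p)\le(1-n^{-\gamma})\,G(z),$$
*for all admissible $z$ and all admissible sets of kept entries. Hence it reaches $G/n\le\varepsilon$ in $n^{o(1)}\log(1/\varepsilon)$ steps, for all $\varepsilon\le1/2$.*

*Proof sketch.* The dropped mass at $v$ is $O(m_v)$, up to terms whose sum is $O(G)$. Theorem 4.1(c) then bounds $Q_z$ by $n^{o(1)}G$ in the direction of a minimizer. The full proof is in Appendix F. ∎

## 5 Comparison with Reported Experiments

The table compares the predicted time scale with the Sinkhorn counts reported in [1] for $n=400$.

| $\eta$ | $t$ | $n^{1/(2t)}$ | Reported iterations |
|---|---|---|---|
| $10^{-1}$ | 40 | 1.1 | about 100 |
| $10^{-2}$ | 4 | 2.1 | about 100 |
| $10^{-3}$ | 0.4 | $1.8\times10^3$ | cap of 50,000 reached |
| $10^{-4}$ | 0.04 | $3\times10^{32}$ | cap of 50,000 reached |

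Our results are asymptotic, so this is only a consistency check. The formula reproduces the flat start and the sudden jump, which a count proportional to $1/\eta$ does not.

## 6 Conclusion

On random assignment, nearly isolated pairs determine the complexity of Sinkhorn. They produce the convergence exponent $1+2n\eta$ and the time scale $n^{1/(2n\eta)}$. For fixed $n\eta$, keeping one Hessian entry for each such pair reduces the number of steps per digit to $n^{o(1)}$.

## A Limitations

We treat independent uniform costs and uniform marginals, and we do not quantify the $o(1)$ terms. Theorems 4.2 and 4.4 require fixed $t$. Only Theorem 4.3 covers $t\to0$. Errors are measured against the entropic optimum. Algorithm 2 uses explicit safeguards where PINS uses a line search, so Theorem 4.4 is not a statement about the implementation in [1].

## B Proof of Theorem 4.1

### B.1 A core with bounded potentials

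In this subsection we assume only $t=O(1)$. Fix $\delta\in(0,1/200)$ and a large integer $d=d(\delta)$. Constants may depend on $\delta$. Let $\Gamma$ be the graph of edges with $tc_e\le d$, so each edge is present independently with probability $d/n$. Let $\tau_v$ be the $d$-th smallest cost at $v$. Let $\Omega$ be the event that the following hold.

* **(Ω1)** $\sum_e\exp(-c_e)\le Kn$ and $\sum_vt\tau_v\le Kn$. At most $\delta n$ vertices have degree below $0.95d$ in $\Gamma$.
* **(Ω2)** Every $S\subseteq V$ spans at most $d|S|\big(\frac{|S|}{4n}+\frac1{100}\big)$ edges of $\Gamma$.
* **(Ω3)** If $A\subseteq I$, $B\subseteq J$, and $c_{ij}>\max(\tau_i,\tau_j)$ on $A\times B$, then $n-|A|-|B|\ge\min(|A|,|B|)$.

The event $\Omega$ holds whp. Property (Ω1) follows from Chebyshev's inequality, applied to rows and columns separately. By Bennett's inequality, (Ω2) fails with probability at most
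$$\sum_{s=1}^{2n}\Big[\frac{2en}{s}\Big(1+\frac n{25s}\Big)^{-d/200}\Big]^s=o(1).$$
Suppose (Ω3) fails with $1\le a=|A|\le|B|$. Then the $d$ cheapest edges of all rows in $A$ end in a set of at most $\min(2a,2n/3)$ columns. This has probability at most
$$\sum_{1\le a\le n/3}\big[(en/a)^3(2a/n)^d\big]^a+4^n(2/3)^{dn/3}=o(1).$$
The case $|B|\le|A|$ is symmetric.

**Lemma B.1.** *On $\Omega$, we have $t\|z^*\|_1\le Kn$.*

*Proof.* Put $u_i=z_i^*-\tau_i$ for rows and $u_j=z_j^*+\tau_j$ for columns. By $F(z^*)\le F(0)$ and (Ω1),
$$T:=\sum_Ju_j-\sum_Iu_i\le Kn/t.$$
Since $w\le1$, we have $c_{ij}\ge z_i^*-z_j^*$. Thus (Ω3) applies to $A_\theta=\{i:u_i>\theta\}$ and $B_\theta=\{j:u_j\le\theta\}$. Let $\theta_0$ be a point where the nonincreasing function $|A_\theta|-|B_\theta|$ changes sign. Then
$$T=\int(n-|A_\theta|-|B_\theta|)\,d\theta\ \ge\ \sum_I(u_i-\theta_0)_++\sum_J(\theta_0-u_j)_+.$$
The sum $\sum_v|u_v-\theta_0|$ equals $T$ plus twice the right side, so it is at most $3T$. Finally, $0$ is a median of $z^*$, so $\|z^*\|_1\le\|z^*-\theta_0\|_1\le3T+\sum_v\tau_v$. ∎

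**Peeling.** Let $|Z|\le n/100$, and suppose every vertex of $S\setminus Z$ has at least $\kappa$ neighbors in $S$. Delete $Z$ from $S$, and then repeatedly delete vertices of degree below $\kappa-d/20$. On $\Omega$, at most $|Z|$ further vertices are deleted. This is clear if $Z$ is empty. Otherwise $Z$ and the first $|Z|$ deleted vertices would span more than $d|Z|/20$ edges, contrary to (Ω2).

Choose $B_1=K/t$ so that, on $\Omega$, at most $\delta n$ vertices have $|z_v^*|>B_1$. Put $B_2=2B_1+2$ and define two sets.

* $W_1$ is the largest subset of $\{|z^*|\le B_1\}$ on which $\Gamma$ has minimum degree at least $0.9d$.
* $W_2$ is the largest subset of $\{|z^*|\le B_2\}$ on which $\Gamma$ has minimum degree at least $0.85d$.

Peeling gives $|V\setminus W_1|\le4\delta n$.

Let $W$ be either set. By (Ω2), each $S\subseteq W$ with $|S|\le|W|/2$ has at least $(0.85-0.52)d|S|\ge|S|$ edges to $W\setminus S$. Every edge of $\Gamma$ inside $W$ has $w_e\ge\omega:=\exp(-2B_2-d/t)$, and $\log(1/\omega)=O(1/t)$. Hence, if $\mu$ is a median of $f$ on $W$,
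$$\sum_{v\in W}(f_v-\mu)^2\le\frac2{\omega^2}\sum_{e\subseteq W}w_e(\nabla_ef)^2.\tag{3}$$
This is Cheeger's inequality. To check it, let $u$ be the positive or negative part of $f-\mu$ on $W$. Integration over level sets and Cauchy–Schwarz give
$$\omega\sum u_v^2\le\sum w_e|\nabla_e(u^2)|\le\Big(\sum w_e(\nabla_eu)^2\Big)^{1/2}\Big(2\sum u_v^2\Big)^{1/2}.$$
Square and add the two resulting bounds.

### B.2 Changing a few rows and columns

For the rest of Appendix B, $t$ is fixed. On $\Omega$, let $\xi_v$ be the second smallest cost of an edge from $v$ to $W_2$.

**Lemma B.2.** *Fix $q$. Let $U\subseteq V$ with $|U|\le q$, and condition on all costs except those of edges between $U$ and $V\setminus U$. For large $n$ and all $\theta_v\ge0$, the conditional probability satisfies*
$$\mathbb P\big(\Omega,\ \xi_v>\theta_v\text{ for all }v\in U\big)\le K_q\exp\Big(-(1-6\delta)t\sum_{v\in U}\theta_v\Big).$$

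*Proof.* We may assume that some completion $c'$ of the conditioned costs lies in $\Omega$. Fix it, and mark its associated objects by primes. Let $c\in\Omega$ be any completion. We claim that $|W_1'\setminus W_2|$ is bounded by a constant.

Put $h=z^*-z'^*$, let $\mu$ be a median of $h$ on $W_1'$, and let $f$ be $h-\mu$ clipped to $[-1,1]$. Both plans are doubly stochastic, so
$$\sum_e(w_e-w_e')\nabla_ef=0.\tag{4}$$
If $e$ does not meet $U$, then $w_e=w_e'\exp(\nabla_eh)$. Also $\nabla_ef$ lies between $0$ and $\nabla_eh$, and $|\nabla_ef|\le2$. For these edges,
$$(w_e-w_e')\nabla_ef\ge\tfrac13w_e'(\nabla_ef)^2.\tag{5}$$
Edges meeting $U$ contribute at most $4q$ in absolute value to (4), and at most $4q$ to $\mathcal E'(f)$. Therefore $\mathcal E'(f)\le16q$.

By (3), all but $32q/\omega^2$ vertices of $W_1'$ satisfy $|h_v-\mu|<1$, and so $|z_v^*-\mu|\le B_1+1$. These are more than half of $V$, and $0$ is a median of $z^*$. Hence $|\mu|\le B_1+1$, and $|z_v^*|\le B_2$ at these vertices.

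Remove $U$ and the exceptional vertices from $W_1'$, and peel in $\Gamma'$. The graphs $\Gamma$ and $\Gamma'$ agree on what remains, so it is contained in $W_2$. This proves the claim.

Thus, for a constant $b$, the event $\xi_v>\theta_v$ implies that at most $b$ edges from $v$ to the fixed set $W_1'\setminus U$ cost at most $\theta_v$. For different $v\in U$ these counts are independent. Each is binomial with at least $(1-5\delta)n$ trials and success probability $t\theta_v/n$. (If this exceeds one, the event is impossible.) Now use
$$\mathbb P(\mathrm{Bin}(M,p)\le b)\le(2/\delta)^be^{-(1-\delta/2)Mp}.\qquad∎$$

### B.3 Proof of the three assertions

We may assume $\gamma<1$.

**(a)** Fix one value of $\delta$. Lemma B.1 and (Ω1) bound $\|z^*\|_1$ and $G(0)$. By Lemma B.2, whp $\max_v\xi_v\le KL$. Since $w\le1$,
$$z_i^*\le\xi_i+B_2\quad(i\in I),\qquad z_j^*\ge-\xi_j-B_2\quad(j\in J).\tag{6}$$
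Every vertex lies on an edge $ij$ with $w_{ij}\ge1/n$, and on that edge $z_i^*\ge z_j^*-L$. This gives the bounds in the other direction.

**(b)** Suppose $m_v\le y\le1/4$, and let $ij$ be the heaviest edge at $v$. Each of $i$ and $j$ has an edge to $W_2$ other than $ij$, of cost at most $\xi_i$ or $\xi_j$ respectively. Both edges have weight at most $y$. Multiplying their weights gives
$$y^2\ge e^{z_i^*-z_j^*-\xi_i-\xi_j-2B_2}\ge\tfrac12e^{c_{ij}-\xi_i-\xi_j-2B_2}.$$
So $\xi_i+\xi_j\ge c_{ij}+2\log(1/y)-K$.

Apply Lemma B.2 to $U=\{i,j\}$ and split according to the integer part of $\xi_i$. This yields
$$\mathbb P(\Omega,\ \xi_i+\xi_j\ge T\mid c_{ij})\le Ke^{-(1-7\delta)tT}.$$
Average over $c_{ij}$ and sum over the $n^2$ edges to obtain
$$\mathbb E\big[\mathbf 1_\Omega\,\#\{v:m_v\le y\}\big]\le Kn\,y^{2t(1-7\delta)}.$$
Take $\delta<\gamma/30$. By Markov's inequality, whp the count is at most $n^{1+\gamma/2}y^{2t}$ for all $O(L)$ powers of two $y\in[n^{-1/t},1/4]$. At the smallest of them this bound is below one, so $\min_vm_v>n^{-1/t}$. Monotonicity in $y$ now gives (b), the range $y>1/4$ being trivial.

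**(c)** Let $\Gamma^+$ consist of the edges with $c_e\le K_1L$. By (a), we can choose $K_1\ge1$ so that whp all other edges have $w_e\le n^{-2-1/t}$. Whp the maximum degree of $\Gamma^+$ is at most $L^2/2$. Then the heaviest edge at each vertex has weight at least $L^{-2}$.

Call $v$ *bad* if $\xi_v>\gamma L$, and fix an integer $q>4/(t\gamma)$. Whp, in $\Gamma^+$:

* no path with $3q$ vertices contains $q$ bad vertices;
* no cycle with at most $3q$ vertices contains a bad vertex.

Indeed, apply Lemma B.2 with $U$ the vertex set of the path or cycle. The expected numbers of such objects on $\Omega$ are at most $L^{O(q)}n^{1-qt\gamma/2}$ and $L^{O(q)}n^{-t\gamma/2}$. Both tend to zero.

Given $v$, form a walk with $3q$ vertices as follows. Leave $v$ by its heaviest edge. At each later vertex, leave by the heaviest edge other than the one just used. Call the edges $e_1,e_2,\dots$, and put $\nu(e)=\min(w_e,1-w_e)$. We claim that
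$$\nu(e_a)\ge m_vL^{-2a}\quad\text{and}\quad e_a\in\Gamma^+.$$
This holds for $a=1$. At the end of $e_a$, the other edges carry mass $1-w_{e_a}\ge\nu(e_a)$. Since $m_v>n^{-1/t}$, less than half of this mass lies outside $\Gamma^+$. Hence $w_{e_{a+1}}\ge\nu(e_a)/L^2$, which also forces $e_{a+1}\in\Gamma^+$. Moreover $1-w_{e_{a+1}}\ge w_{e_a}$. This proves the claim.

The walk never backtracks, so it is a path or it traverses a cycle of length at least four. In both cases it has three consecutive vertices that are not bad. By construction, the heaviest edge $ij$ at the middle one joins it to one of the other two. By (6),
$$z_i^*\ge z_j^*-2\log L\ge-\gamma L-B_2-2\log L.$$
The cheapest edge from $i$ to $W_2$ costs at most $\gamma L$, so its weight is at least $n^{-3\gamma}$.

We have found a path $P_v$ in $\Gamma^+$ from $v$ to some $\pi(v)\in W_2$. It has at most $3q$ edges, all of weight at least $m_vn^{-3\gamma}$. If $\mu$ is a median of $f$ on $W_2$, then
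$$m_v(f_v-\mu)^2\le2(f_{\pi(v)}-\mu)^2+6q\,n^{3\gamma}\sum_{e\in P_v}w_e(\nabla_ef)^2.$$
By the degree bound, each edge or vertex belongs to at most $L^{O(q)}$ of these paths. Summing over $v$ and using (3) proves (c) with $4\gamma$ in place of $\gamma$. ∎

## C Traps

Here $t=O(1)$, and $1<t\theta,\,t\theta'=O(L)$. Call an edge $ij$ a *$(\theta,\theta')$-trap* if $tc_{ij}\le1$, all other costs in column $j$ exceed $\theta$, and all other costs in row $i$ exceed $\theta'$. The expected number of traps is
$$(1+o(1))\,ne^{-t(\theta+\theta')}.\tag{7}$$
Distinct traps are disjoint. For two disjoint edges, the defining events share only two entries, and their joint probability is $1+o(1)$ times the product. By Chebyshev's inequality, (7) is also the actual number of traps whenever it tends to infinity.

Condition on a given $ij$ being a trap. The *minor* obtained by deleting $i$ and $j$ is an unconditioned instance of size $n-1$, independent of the deleted costs. Put
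$$\operatorname{in}(z)=\sum_{i'\ne i}x_{i'j}(z),\qquad\operatorname{out}(z)=\sum_{j'\ne j}x_{ij'}(z).$$
The *decoupled problem* minimizes $\widehat F=F-\operatorname{in}-\operatorname{out}$. We extend potentials $Z$ on the minor by $Z_i=c_{ij}$ and $Z_j=0$.

**Lemma C.1.** *Let $Z$ be determined by the minor. Suppose that, on the minor, $\nabla_eZ\le c_e$ for all edges and $t\|Z\|_1=o(nL)$. Then for every $\gamma>0$, whp*
$$\operatorname{in}(Z)\le e^{\gamma L/t-\theta},\qquad\operatorname{out}(Z)\le e^{\gamma L/t-\theta'}.$$

*Proof.* We first show that $\epsilon_v=(tZ_v-\gamma L)_+$ sums to $o(n)$ over the rows of the minor. Let $b=\lfloor\gamma L/4\rfloor$. Let each row $v$ select its $b$ cheapest columns, and let $\rho_v$ be the largest selected cost.

Chernoff's bound gives $\mathbb P(t\rho_v>u)\le e^{-u/10}$ for $u\ge\gamma L/2$. Hence $\sum_v(t\rho_v-\gamma L/2)_+=o(n)$. Also, whp every set of $a\le n/(10b)$ rows selects at least $ab/2$ columns. Indeed, the failure probability is at most
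$$\sum_{1\le a\le n/(10b)}\Big[\frac{en}a\Big(\frac{eab}{2(n-1)}\Big)^{b/2}\Big]^a=o(1).$$

For $u\ge\gamma L/2$, let $A_u$ be the rows with $t(Z_v-\rho_v)>u$, and let $B_u$ be the columns with $tZ_v>u$. All columns selected by $A_u$ lie in $B_u$, and $|B_u|\le|B_{\gamma L/2}|=o(n)$. The expansion property therefore gives $|A_u|\le2|B_u|/b$. Integrating in $u$,
$$\sum_v\big(t(Z_v-\rho_v)-\gamma L/2\big)_+\le2t\|Z\|_1/b=o(n).$$
This proves $\sum_v\epsilon_v=o(n)$.

Given the minor, the variables $Y_v=t(c_{vj}-\theta)$ are uniform on $[0,n-t\theta]$, and
$$\operatorname{in}(Z)\le e^{\gamma L/t-\theta}\sum_ve^{(\epsilon_v-Y_v)/t}.$$
Whp $Y_v\ge\epsilon_v$ for all $v$. The terms with $Y_v\ge\epsilon_v$ have total expectation $O(t)$. So whp the sum is at most $L$.

Exchanging rows with columns and $Z$ with $-Z$ bounds $\operatorname{out}(Z)$ in the same way, with an extra factor $e^{c_{ij}}\le e^{1/t}$. Since $\gamma$ is arbitrary, the factors $L$ and $e^{1/t}$ can be absorbed. ∎

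## D Proof of Theorem 4.2

Put $h^s=z^s-z^*$, $G_s=G(z^s)$, and $R=KL\ge\|z^*\|_\infty$. In terms of $h$, the updates are
$$h_i\leftarrow-\log\sum_jw_{ij}e^{-h_j},\qquad h_j\leftarrow\log\sum_iw_{ij}e^{h_i}.$$
Thus $\|h^s\|_\infty\le R$ for all $s$.

Let $r_v$ be the line sums of $x(z^s)$ on the side updated at step $s+1$. That step changes $z_v$ by $\mp\log r_v$, with the upper sign for rows. Its gain is
$$D_s:=G_s-G_{s+1}=\sum_v\psi(\log r_v).$$
For $s\ge1$ the other side is already normalized. Convexity then gives, for every constant $\mu$,
$$G_s\le\pm\sum_v(r_v-1)(h_v^s-\mu).\tag{8}$$

### D.1 Upper bound

We have $\psi(\log r)\ge(r-1)^2/(2\max(1,r))$. This implies $|r-1|\le\sqrt{2\psi(\log r)}+2\psi(\log r)$. Take $\mu$ from Theorem 4.1(c) for $f=h^s$. By (8),
$$G_s\le\sqrt{2D_s}\,\|h^s-\mu\|_2+4RD_s,$$
and so
$$D_s\ge\min\Big\{\frac{G_s^2}{8\|h^s-\mu\|_2^2},\ \frac{G_s}{8R}\Big\}.$$
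By Theorem 4.1(c) and (2), for every $y>0$,
$$\|h^s-\mu\|_2^2\le n^\gamma(2+2R)\,G_s/y+4R^2\,\#\{v:m_v<y\}.$$
We use two choices of $y$. For $y=g_s^{1/(1+2t)}$, Theorem 4.1(b) bounds the count by $n^\gamma G_s/y$. For $y=\min_vm_v$, the count is zero. Since $g_s\le K$, we obtain, simultaneously for all $s\ge1$,
$$g_{s+1}\le g_s\Big(1-n^{-o(1)}\max\big\{g_s^{1/(1+2t)},\ n^{-1/(2t)}\big\}\Big).$$
The second term in the maximum gives the stated bound on $N(\varepsilon)$. The first shows that $g_s^{-1/(1+2t)}$ increases by at least $n^{-o(1)}$ per step. Hence, uniformly in $s\ge1$,
$$g_s\le n^{o(1)}s^{-1-2t}.\tag{9}$$

### D.2 The trajectory is short

**Lemma D.1.** $\sum_{s\ge0}\|z^{s+1}-z^s\|_1=o(nL)$.

*Proof.* Since $|\log r_v|\le2R$, inequality (2) gives $\|z^{s+1}-z^s\|_2^2\le(2+2R)D_s$. Write $\log r=r-1-\psi(\log r)$ and use (8) with $\mu=0$. For $s\ge1$ this gives
$$\|h^{s+1}\|_2^2\le\|h^s\|_2^2-2G_s+(2+4R)D_s.$$
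By Theorem 4.1(a),
$$\|h^1\|_2^2\le2R\|z^*\|_1+2(2+2R)G_0\le KnL.$$
Summing over $s$ yields $\sum_s(s+1)D_s\le\sum_sG_s\le KnL$.

Inequality (2) also gives $|u|\le\sqrt{2\psi(u)}+\psi(u)$, so
$$\|z^{s+1}-z^s\|_1\le\sqrt{2nD_s}+D_s.$$
The terms $D_s$ sum to at most $Kn$. Fix $\beta>0$ and put $M=\lceil n^\beta\rceil$. By Cauchy–Schwarz,
$$\sum_{s<M}\sqrt{nD_s}\le Kn\sqrt{L(1+\log M)}=(K\sqrt\beta+o(1))\,nL,$$
where $K$ does not depend on $\beta$. By Cauchy–Schwarz on dyadic blocks and (9),
$$\sum_{s\ge M}\sqrt{nD_s}\le\sum_{l\ge0}\sqrt{n\,2^lM\,G_{2^lM}}\le n^{1+o(1)}M^{-t}=o(n).$$
Let $\beta\downarrow0$. ∎

### D.3 Lower bound

Let $k=\lceil n^\alpha\rceil$, and take $\gamma>0$ with $t(2\alpha+9\gamma)<1$. Consider traps with
$$\theta=(\alpha+2\gamma)L,\qquad\theta'=(\alpha+7\gamma)L.$$
By (7), there are $(1+o(1))n^{1-t(2\alpha+9\gamma)}$ of them.

Condition on $ij$ being a trap. Let $\hat z^s$ be the Sinkhorn iterates of the decoupled problem. On the minor they are its own Sinkhorn iterates. On the trap, $(\hat z_i^s,\hat z_j^s)=(c_{ij},0)$ for all $s\ge1$.

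The coordinatewise maximum and minimum of $\hat z^1,\dots,\hat z^k$ both satisfy $\nabla_eZ\le c_e$ on the minor. By Lemma D.1, their $\ell_1$ norms are $o(nL)$. Apply Lemma C.1 to the maximum to bound the inflow, and to the minimum to bound the outflow. Whp,
$$\operatorname{in}(\hat z^s)\le n^{-\alpha-\gamma},\qquad\operatorname{out}(\hat z^s)\le n^{-\alpha-6\gamma}\qquad(1\le s\le k).$$
The cheapest other entry in column $j$ costs at most $\theta+\gamma L$ whp. Its row $v$ is uniform and independent of the minor, so whp $\hat z_v^k\ge-\gamma L$. Hence $\operatorname{in}(\hat z^k)\ge n^{-\alpha-4\gamma}$.

We now compare with the true iterates. A Sinkhorn step is nonexpansive in $\ell_\infty$. Applied to $\hat z^s$, the true and decoupled steps differ in each updated coordinate by $\log(1+u)$, where $u$ is the omitted mass in that line of $x(\hat z^{s+1})$. Therefore
$$\|z^k-\hat z^k\|_\infty\le\sum_{s=1}^k\big(\operatorname{in}(\hat z^s)+\operatorname{out}(\hat z^s)\big)=o(1).$$
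So with conditional probability $1-o(1)$,
$$\operatorname{in}(z^k)\ge\tfrac12n^{-\alpha-4\gamma},\qquad\operatorname{out}(z^k)\le2n^{-\alpha-6\gamma}.\tag{10}$$

By Markov's inequality, whp at least half of all traps satisfy (10). Let $S$ be the union of these traps, and add $1$ to $z^k$ on $S$. The linear part of $F$ does not change. Entries from rows in $S$ to columns outside $S$ are multiplied by $e$, and their mass is at most $\sum\operatorname{out}$. Entries from rows outside $S$ to columns in $S$ are divided by $e$, and their mass is at least $\sum(\operatorname{in}-\operatorname{out})$. The resulting decrease of $F$ is a lower bound for $G_k$:
$$G_k\ge(1-e^{-1})\sum(\operatorname{in}-\operatorname{out})-(e-1)\sum\operatorname{out}\ \ge\ n^{1-(1+2t)\alpha-O(\gamma)}.$$
Letting $\gamma\downarrow0$ matches (9). The formula for $N(n^{-a})$ follows because $g_s$ is nonincreasing. ∎

## E Proof of Theorem 4.3

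**Upper bound on $\lambda$.** Take $\theta=\theta'=(\frac12-\gamma)L/t$ with $\gamma$ small. By (7), there are $(1+o(1))n^{2\gamma}$ traps. Condition on $ij$ being one. Let $Z$ be the optimal potential of the minor, extended as in Appendix C. It minimizes $\widehat F$, and Lemma B.1 shows that Lemma C.1 applies to it. Since
$$\widehat F(Z)+2(1-w_{ij})\le F(z^*)\le\widehat F(Z)+\operatorname{in}(Z)+\operatorname{out}(Z),$$
we have $1-w_{ij}\le\exp(-(\frac12-2\gamma)L/t)$ with conditional probability $1-o(1)$. By Markov's inequality, whp some trap has this property. The centered indicator of $\{i,j\}$ gives $\lambda\le2(1-w_{ij})$, as required.

**Lower bound on $\lambda$.** By passing to subsequences, we may assume that $t$ is fixed or $t\to0$. In the first case, Theorem 4.1(b) and (c) give $\lambda\ge n^{-1/(2t)-o(1)}$.

Suppose $t\to0$. Put $y=\exp(-(1+\gamma)L/(2t))$, and choose $\delta$ small in terms of $\gamma$. It suffices to show that the graph $\{e:w_e\ge y\}$ is connected whp. This gives $\lambda\ge y/(4n^2)$, and $\log(4n^2)=o(L/t)$.

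For large $n$ we have $6n^2y<\omega^2$. On $\Omega$, the set $W_1$ is connected in $\Gamma$, so it lies in one component of $\{w_e\ge y\}$. Suppose the complement $U$ of that component is nonempty. By the Birkhoff and Carathéodory theorems, $w$ is a convex combination of at most $n^2$ permutation matrices. So there is a perfect matching with all weights at least $n^{-2}>y$. It restricts to a perfect matching $M$ of $U$.

For a fixed nonempty matching $M$ with vertex set $U$, let $\Omega_M$ be the event that:

* $\Omega$ holds and $W_1\cap U=\emptyset$;
* $w_e\ge n^{-2}$ on $M$;
* $w_e<y$ on all edges between $U$ and $V\setminus U$.

We bound $\mathbb P(\Omega_M)$. Condition on all costs except those between $U$ and $V\setminus U$. Fix a completion $c'\in\Omega_M$, if one exists, and let $c\in\Omega_M$ be any completion. Define $f$ as in Lemma B.2, but set $f=0$ on $U$. Edges meeting $U$ now contribute at most $n^2y$ in absolute value to (4). By (5) and (3),
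$$\sum_{v\in W_1'}f_v^2\le6n^2y/\omega^2<1.$$
As in Lemma B.2, but now with no exceptions, $|z^*|\le B_2$ on $W_1'$.

For $v\in U$, let $\zeta_v$ be the smallest cost of an edge from $v$ to the fixed set $W_1'$. For $ij\in M$, multiply the weights of the two corresponding edges:
$$y^2>n^{-2}\exp(c_{ij}-\zeta_i-\zeta_j-2B_2).$$
Since $tB_2=O(1)$ and $t\to0$, this gives
$$t(\zeta_i+\zeta_j)\ge tc_{ij}+(1+\gamma/2)L.$$
The $\zeta_v$ are conditionally independent, and $\mathbb P(t\zeta_v>u)\le e^{-(1-4\delta)u}$. Hence
$$\mathbb P(\Omega_M)\le\prod_{e\in M}K\,\mathbb E\exp\big(-(1-5\delta)(tc_e+(1+\gamma/2)L)\big)\le\big(Kn^{-2-\gamma/4}\big)^{|M|}.$$
There are at most $n^{2q}$ matchings with $q$ edges, so the sum over all nonempty $M$ is $o(1)$. ∎

## F Proof of Theorem 4.4

Work on the event of Theorem 4.1, applied with $\gamma/2$. Let $\operatorname{osc}z\le L^2$, and put $h=z-z^*$, $x=x(z)$, and $G=G(z)$. For large $n$ we have $\operatorname{osc}z^*\le L^2$, so $\operatorname{osc}h\le2L^2$. Take $\mu$ from Theorem 4.1(c) and put $u=h-\mu$. Then $\|u\|_\infty\le2L^2$.

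Let $\phi_e=w_e\psi(\nabla_eh)$ and $\phi_v=\sum_{e\ni v}\phi_e$, so that $\sum_v\phi_v=2G$. The inequality $2s\le e^s$ gives
$$x_e\le2w_e+2\phi_e.\tag{11}$$
Together with (2), this shows $\sum_ex_e(\nabla_eu)^2\le KL^4G$.

Let $b_v$ be the dropped mass at $v$. There are two cases.

* If $m_v\ge1/2$, then (11) gives $b_v\le4m_v+2\phi_v$.
* If $m_v<1/2$, then $v$ has a partner $v'$ with $w_{vv'}>1/2$ and $m_{v'}=m_v$. The other entries at $v$ have total $x$-mass at most $2m_v+2\phi_v$. If $vv'$ is dropped, it is not dominant, so $x_{vv'}$ is at most the mass of the other entries at one of its ends. Thus $b_v\le4m_v+4\phi_v+2\phi_{v'}$.

The map $v\mapsto v'$ is injective. By Theorem 4.1(c) and (2),
$$Q_z(u)\le4\sum_vm_vu_v^2+KL^4G\le\Lambda G,\qquad\Lambda:=n^\gamma/8,$$
for large $n$.

For $\|p\|_\infty\le1/2$, the bound $\psi(s)\le s^2$ on $[-1,1]$ gives
$$F(z+p)-F(z)=\langle\nabla F(z),p\rangle+\sum_ex_e\psi(\nabla_ep)\le\langle\nabla F(z),p\rangle+2Q_z(p).\tag{12}$$
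The candidate $p=-u/(4\Lambda)$ is feasible. Its sup norm is at most $1/2$, and $z+p$ is a convex combination of $z$ and $z^*+\mu$. By convexity, $\langle\nabla F(z),u\rangle\ge G$. At this candidate, the right side of (12) is therefore at most
$$-\frac G{4\Lambda}+\frac G{8\Lambda}=-n^{-\gamma}G.$$
Algorithm 2 minimizes that right side, so its step decreases $G$ by at least $n^{-\gamma}G$. Every admissible starting point has $G\le e^{KL^2}$, which gives the stated number of steps. ∎
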